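# Reaching the MIMO ML optimum in a fixed number of loosening-up iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic's Controlled Loosening-up (CLuP) papers propose that the exact maximum-likelihood (ML) performance of a large MIMO system can be reached by a dimension-free number of simple iterations. We prove that this goal is attainable at fixed SNR. For every $\varepsilon>0$ we construct an iteration whose binary output has objective within a factor $1+\varepsilon$ of the ML optimum and bit error rate within $\varepsilon$ of that of ML. The number of steps does not depend on the dimension, and each step uses two matrix-vector products. For every antenna ratio above $\alpha_*\approx0.48$, the result holds at all sufficiently high and all sufficiently low SNRs. For ratios above an absolute constant, it holds at every SNR. The iteration enlarges the residual radius along a deterministic schedule. We prove that this schedule has no gaps and that its endpoint converges to the ML radius. No unproved assumption is used.

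**Index Terms:** Controlled Loosening-up (CLuP); ML detection; MIMO systems; Message passing; Full replica symmetry breaking.

## 1 Introduction

We consider the MIMO linear system
$$\mathbf y=A\mathbf x_{sol}+\sigma\mathbf v.\tag1$$
Here $A\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1/n)$ entries, $\mathbf v$ is an independent standard normal vector, and $\mathbf x_{sol}\in\{-1,1\}^n$. This is the model of [1], with the factor $1/\sqrt n$ moved into $A$. We take $m=\lfloor\alpha n\rfloor$ and keep $\alpha,\sigma$ fixed as $n\to\infty$. The ML problem is
$$\hat{\mathbf x}=\arg\min_{\mathbf x\in\{-1,1\}^n}\mathcal E(\mathbf x),\qquad \mathcal E(\mathbf x)=\tfrac1n\|\mathbf y-A\mathbf x\|_2^2.\tag2$$
We write $p_{err}(\mathbf x)$ for the fraction of coordinates where $\mathbf x$ and $\mathbf x_{sol}$ differ.

CLuP [1, 2] relaxes the binary constraint to a box, allows the residual a prescribed radius, and uses the slack to move towards a vertex. On the basis of random duality calculations and simulations, [1] argues that a fixed number of such quadratic programs approaches ML. It ends by asking whether something structurally simpler can reach ML.

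Problem (2) is NP-hard in the worst case [3], and sphere decoding has exponential expected cost at fixed SNR [4]. In square systems with SNR above roughly $2\log n$, ML returns $\mathbf x_{sol}$, which can then be found in polynomial time [5]. At fixed SNR, ML makes a positive fraction of errors, and estimating $\mathbf x_{sol}$ is a different task from solving (2). Message passing handles the estimation task well [6, 7], but it approximates bitwise posterior decisions and carries no guarantee for (2). To our knowledge, no polynomial-time algorithm was known to attain the limiting value of (2) at any fixed SNR.

With $Z$ standard normal, define
$$\alpha_*=\sup_{\tau>0}\tau^{-2}\,\mathbb E\big(1-\tanh((1+\tau Z)/\tau^2)\big)^2.\tag3$$
This is the noiseless message passing threshold [6, 7], numerically about $0.48$. Comparing the posterior mean with clipping to $[-1,1]$ shows that $\alpha_*\le1/2$. We fix $\underline\alpha>\alpha_*$ and assume throughout that
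$$\alpha\ge\underline\alpha,\qquad \max\{\alpha,\sigma,1/\sigma\}\ge K,\tag4$$
where $K$ is large enough and depends only on $\underline\alpha$.

> **Main result (Theorem 4).** Assume (4) and let $\varepsilon>0$. A number of matrix-vector iterations independent of $n$ produces $\tilde{\mathbf x}\in\{-1,1\}^n$ such that, with probability tending to one,
> 1. $\mathcal E(\tilde{\mathbf x})\le(1+\varepsilon)\,\mathcal E(\hat{\mathbf x})$;
> 2. $|p_{err}(\tilde{\mathbf x})-p_{err}(\hat{\mathbf x})|\le\varepsilon$.

The algorithm is a form of Montanari's incremental message passing [8], with an initial phase as in [9, 10]. Those works study problems without a planted signal and assume that the Parisi measure has no gap. For the Sherrington–Kirkpatrick (SK) model, that assumption was recently proved by Lopatto [11, 12] and H.-B. Chen [13].

Section 3 borrows their strategy of excluding a gap through a third derivative, together with their use of sign-preserving equations and covariance identities. Their theorems do not apply here, because the least-squares interaction adds terms of unfavorable sign. We therefore prove a quantitative inequality that tolerates these terms. A variational free energy formula for related orthogonally invariant models appears in [14]. We do not use it, and obtain the bound we need from an interpolation in the style of [15, 16].

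Section 2 constructs the radius schedule, and Section 3 shows that it has no gaps. Section 4 bounds the ML value from below, and Section 5 gives an iteration that meets the bound. The notation $o(1)$ refers to $K\to\infty$, uniformly in all parameters other than $\underline\alpha$. The notation $o_n(1)$ and the abbreviation w.h.p. refer to $n\to\infty$. Auxiliary symbols are local to each section.

## 2 Loosening-up – the radius schedule

**1. First step – Forming the scalar model**

Put $s=\alpha/\sigma^2$, $t_-=\alpha\sigma^2/5$ and $t_+=2\alpha\sigma^2$. Fix $\beta\ge\sigma^{-2}$, which will be sent to infinity at the very end. For a probability measure $\mu$ on $[t_-,t_+]$ and $h\in[\alpha/2,\alpha]$, set
$$\gamma(t)=\beta\mu([0,t]),\qquad k(t)=h+\int_0^t\gamma.$$
Dots denote derivatives in $t$, and primes derivatives in $x$. Let $\Phi$ solve the Parisi equation
$$\dot\Phi+\tfrac12(\Phi''+\gamma\Phi'^2)=0,\qquad \Phi(t_+,x)=\beta^{-1}\log(2\cosh\beta x).\tag5$$
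Write $B=\Phi'$ and $C=\Phi''$. Let $dX_t=\gamma B(t,X_t)dt+dW_t$ with $X_0=h$, where $W$ is a Brownian motion. Define $M_t=B(t,X_t)$ and
$$q(t)=\sigma^2+\mathbb E(1-M_t)^2,\quad \chi(t)=\mathbb EC(t,X_t),\quad \Delta(t)=q(t)-\alpha\int_0^tk^{-2}.\tag6$$
The time $t$ will turn out to be the squared radius $\mathcal E$ of the current iterate.

We use the following standard facts, collected up to rescaling in [12, Lemmas 2.1 and 3.1].

- $\Phi$ is even and smooth in $x$, and $B$ increases from $-1$ to $1$.
- $C$ is nonincreasing on $x\ge0$ and comparable to $\operatorname{sech}^2\beta x$. Each ratio $\partial_x^jC/C$ is bounded.
- $\Phi$ and its spatial derivatives depend continuously on $\gamma\in L^1$.

With all functions evaluated at $(t,X_t)$, Itô's formula gives
$$dM_t=C\,dW_t,\qquad \dot q=\mathbb EC^2,\qquad \dot\chi=-\gamma\dot q.\tag7$$
On intervals where $\gamma$ is constant, it also gives
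$$\ddot q=\mathbb E(C'^2-2\gamma C^3),\qquad \dddot q=\mathbb E(C''^2-12\gamma CC'^2+6\gamma^2C^4).\tag8$$

**2. Second step – Bounding the scalar model**

Start the diffusion at time $t$ from $x\ge\alpha/8$. Its drift is nonnegative on the positive half-line, so it stays above $\alpha/16$ unless the Brownian motion drops by $\alpha/16$. That event has probability at most $e^{-s/1024}$. Since $B(t,x)=\mathbb E_{t,x}\tanh\beta X_{t_+}$ and $\beta\alpha\ge s$,
$$1-B(t,x)\le\eta:=4e^{-s/1024}\qquad(x\ge\alpha/8).\tag9$$
In particular, $0\le q(t)-\sigma^2\le2(1-M_0)\le2\eta$.

Monotonicity of $C$ and (9) give $C(0,x)\le8\eta/\alpha$ for $x\ge\alpha/4$. Also, $C(0,\cdot)$ is a Gaussian smoothing of $C(t_-,\cdot)$, whose integral is $2$. Thus $C(0,x)\le2/\sqrt{2\pi t_-}$, and
$$C(0,x)\le\bar\chi:=\min\{8\eta,2\sqrt s\}/\alpha\qquad(x\ge\alpha/4).\tag{10}$$
By (7), $\chi(t)\le\bar\chi$ for all $t$. Assumption (4) implies $\alpha^{-1}s^je^{-cs}=o(1)$ for any fixed $j,c>0$. Hence
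$$(1+s)\bar\chi=o(1),\qquad \eta=o(\sigma^2),\qquad s^2\eta/\alpha=o(1).\tag{11}$$

**3. Third step – Choosing the schedule**

Map $(\mu,h)$ to the set of pairs $(\tilde\mu,\alpha/(1+\chi(0)))$ in which $\tilde\mu$ is supported on the maximizers of $t\mapsto\int_0^t\Delta$ over $[t_-,t_+]$. Since $\bar\chi\le1$, this correspondence maps a compact convex set into itself. Its values are nonempty and convex, and its graph is closed. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which we use from now on.

We have $\Delta(t_-)\ge\sigma^2-4t_-/\alpha>0$, so $t_-\notin\operatorname{supp}\mu$. At support points in $(t_-,t_+)$, maximality gives $\Delta=0$ and $\dot\Delta\le0$. By (7), the derivative of $\alpha/k-\chi$ is $\gamma\dot\Delta$. Integration by parts therefore yields
$$\alpha/k(t)-\chi(t)=1+\gamma(t-)\Delta(t).\tag{12}$$
If $t_+$ were a support point, then $\Delta(t_+)\ge0$, and (12) would give $k\le\alpha$ on $[0,t_+]$. This would imply $\Delta(t_+)\le\sigma^2+2\eta-2\sigma^2<0$, a contradiction. We have proved the following.

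**Theorem 1.** *There is a pair $(\mu,h)$ with $h=\alpha/(1+\chi(0))$ and $\operatorname{supp}\mu\subset(t_-,t_+)$ such that, at every support point,*
$$\Delta=0,\qquad k^2\dot q\le\alpha,\qquad \alpha/k=1+\chi.\tag{13}$$

Let $t_0\le t_1$ be the extreme support points. Since $\gamma=\beta$ after $t_1$, we may subtract a constant from $\Phi$ so that $\Phi(t_1,x)=\beta^{-1}\log(2\cosh\beta x)$. From (13), $k\le\alpha$ on $[0,t_1]$, and
$$t_0=h^2q(t_0)/\alpha,\qquad t_1-t_0\le2\alpha\eta,\qquad \beta\,\mathbb E(1-M_{t_1}^2)=\chi(t_1)\le1.\tag{14}$$

## 3 Loosening-up – absence of gaps

Suppose that $\operatorname{supp}\mu$ omits an open interval whose endpoints it contains. On this gap $\gamma$ is a positive constant. We derive a contradiction.

Monotonicity in this section refers to $x\ge0$. Let $\rho(t,\cdot)$ be the density of $|X_t|$, extended evenly, and set
$$z=-\frac{C'}{2C},\qquad Y=z'-\gamma C,\qquad S=z^2+\gamma C,\qquad T=\frac S2-Y,$$
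$$V=\gamma\Phi-\log\rho,\qquad N=z-\gamma B+V',\qquad \theta=h/t_0\le5s/\alpha.$$
Note that $S'=2zY$ and $T'=zY-Y'$.

In the first two steps we approximate $\gamma$ by nondecreasing step functions that vanish before $t_0$, equal $\beta$ after $t_1$, and agree with $\gamma$ on the gap. The pointwise inequalities we obtain pass to the limit.

**1. First step – Propagating signs backward**

Let $D=\partial_t+(\gamma B-z)\partial_x$. Between jumps of $\gamma$, equation (5) gives $D\log C=Y$. For any function $f$ we have $D(f')=(Df)'+Yf'$. Therefore
$$Dz=zY-\tfrac12Y',\qquad DY=-\tfrac12Y''+zY'+(z'+Y)Y.\tag{15}$$
For $J=Y\sqrt C$ and $U=2Y+S/2$, it follows that
$$DJ+\tfrac12J''=UJ,\qquad D(J')+\tfrac12J'''-(U+3Y)J'=3zYJ.$$
All coefficients and solutions here are bounded.

After $t_1$ we have $J=0$. Going backward in time, each jump of $\gamma$ adds to $J$ a positive multiple of the nonincreasing function $C^{3/2}$. The maximum principle for the first equation thus gives $J\ge0$. Hence $z'\ge0$, and $z\ge0$ on the half-line because $z(0)=0$.

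The source in the second equation is then nonnegative, and $J'(t,0)=0$. The backward maximum principle on the half-line gives $J'\le0$. Since $T'=-J'/\sqrt C$ and $z'\sqrt C=J+\gamma C^{3/2}$, we conclude that
$$z,Y\ge0,\qquad z,S,T\text{ are nondecreasing},\qquad z'\sqrt C\text{ is nonincreasing}.\tag{16}$$

**2. Second step – Propagating approximate signs forward**

Girsanov's theorem gives
$$e^{-V(t,x)}=\sum_\pm\frac{e^{-(x\mp h)^2/2t}}{\sqrt{2\pi t}}\,\mathbb E\exp\Big(-\int_{[0,t]}\Phi(r,b_r^\pm)\,d\gamma(r)\Big),$$
where $b^\pm$ is a Brownian bridge from $\pm h$ to $x$. The bridge is affine in $x$. Thus $V'$ grows at most linearly, the higher derivatives of $V$ are bounded, and all of them converge pointwise under our step approximations.

Between jumps, $e^{-V}$ solves the forward heat equation. Consequently $g=V''$ satisfies
$$\dot g=\tfrac12g''-(V'g)',\qquad \partial_t(g')=\tfrac12g'''-(V'g')'-2gg'.$$
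Just before $t_0$ we have $g=1/t_0-\theta^2\operatorname{sech}^2\theta x$, so
$$g\ge-\theta^2,\qquad \int_0^\infty g_-\le\theta,\qquad \int_0^\infty(g')_+=\theta^2.$$
A jump adds a positive multiple of $C$ to $g$, which worsens none of these three quantities.

By (11) and (14), $\theta^2(t_1-t_0)=o(1)$. Comparison with the ODE $\dot g=-g^2$ gives $g\ge-2\theta^2$ up to time $t_1$. The first equation above, viewed as linear with given drift $V'$, preserves positivity and mass. Hence $\int g_-$ cannot increase. The second has zero boundary value at the origin and an additional growth rate $-2g\le4\theta^2$. Hence $\int_0^\infty(g')_+\le\theta^2e^{4\theta^2(t_1-t_0)}\le2\theta^2$. It follows that
$$V'(x_2)\ge V'(x_1)-\theta,\qquad V''(x_2)\le V''(x_1)+2\theta^2\qquad(0\le x_1\le x_2).\tag{17}$$

**3. Third step – Selecting a time inside the gap**

Let $\langle\cdot\rangle$ denote the average under the probability density $w\propto\rho C^2$ on $[0,\infty)$. Variances and covariances below refer to $w$. Two nondecreasing functions have nonnegative covariance. The density $w$ has Gaussian tails, which justifies all integrations by parts. Put
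$$\phi=2z^2-\gamma C,\qquad \kappa=\gamma/k,\qquad \Lambda^2=\langle z^2\rangle>0.$$
By (8), $\ddot q/\dot q=2\langle\phi\rangle$. Also $\dot\kappa=-\kappa^2$.

By (13), $(k^2\dot q-\alpha)/k^2$ integrates to zero over the gap and is nonpositive at both ends. Therefore $k^2\dot q$ has an interior maximum whose value is at least $\alpha$. We work at that time. Differentiating $\log(k^2\dot q)$ gives
$$\langle\phi\rangle=-\kappa,\qquad \frac d{dt}\langle\phi\rangle\le\kappa^2,\qquad \dddot q/\dot q\le6\kappa^2.\tag{18}$$
By Cauchy–Schwarz and $k\le\alpha$,
$$\langle C\rangle=\frac{\mathbb EC^3}{\mathbb EC^2}\ge\frac{\dot q}\chi\ge\frac1{k\bar\chi}.$$
Thus $\kappa\le\bar\chi\gamma\langle C\rangle$ and $\theta\le5s\bar\chi\langle C\rangle$. Together with (11) and (18), this gives
$$\kappa=o(\Lambda^2),\qquad \langle\gamma C\rangle=(2+o(1))\Lambda^2,\qquad \langle S\rangle=(3+o(1))\Lambda^2.\tag{19}$$
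Since $C$ decreases and $z^2$ increases, (8) and (18) imply
$$6\kappa^2\ge\big\langle(2z'-4z^2)^2-48\gamma Cz^2\big\rangle\ge(2\langle z'\rangle-4\Lambda^2)^2-(96+o(1))\Lambda^4.$$
Hence
$$\langle Y\rangle\le\langle z'\rangle\le7\Lambda^2.\tag{20}$$

Given $x\ge0$, choose $\ell$ with $C(x+\ell)=C(x)/4$. Since $\int_0^\infty C=1$, we have $\ell\le4/C(x)$. By (16), $z'\le2z'(x)$ on $[x,x+\ell]$. The integral of $z$ over this interval is $\log2$, so
$$C^2\log2\le4zC+16z'.$$
Averaging and using (20) gives $\langle C^2\rangle=O(\Lambda^2)$. Therefore
$$\theta=o(\Lambda).\tag{21}$$

**4. Fourth step – Forming a covariance identity**

We have $-w'/w=3z+N$. With $\psi=z^2+zN-Y$, this gives $-(wz)'=w(\phi+\psi)$. Consequently
$$\langle\phi+\psi\rangle=0,\qquad \langle zT'\rangle=\operatorname{Cov}(\phi+\psi,T).\tag{22}$$
From (5), (15) and $\dot V=(V''-V'^2)/2$,
$$D\phi=2zT'+\phi Y,\qquad D\log\rho=\tfrac12(N^2-S-V'').$$
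The velocity $\gamma B-z$ in $D$ vanishes at zero and has derivative $-Y$. Since $D\log C^2=2Y$,
$$\frac d{dt}\langle\phi\rangle=\langle D\phi\rangle+\operatorname{Cov}(\phi,D\log\rho+Y).$$
Substituting (22) and $2Y=S-2T$, we obtain
$$\frac d{dt}\langle\phi\rangle=2\operatorname{Cov}(\psi,T)+\tfrac12\operatorname{Cov}(\phi,S+N^2-V'')-\kappa\langle Y\rangle.\tag{23}$$

We now bound each covariance from below. Let $\nu^2=\operatorname{Var}S+\operatorname{Var}T$. Write $N=N_1-N_2$, where $N_1=z-\gamma B+\max_{[0,x]}V'$. Then $N_1$ is nonnegative and nondecreasing, and $0\le N_2\le\theta$ by (17). The decompositions
$$\psi=T+\tfrac12(z^2-\gamma C)+zN_1-zN_2,\qquad \phi=2S-3\gamma C$$
and (16) give
$$\operatorname{Cov}(\psi,T)\ge\operatorname{Var}T-\theta\Lambda\nu,\qquad \operatorname{Cov}(\phi,S)\ge2\operatorname{Var}S.$$

Next, $S\ge\gamma C(0)\ge\gamma\langle C\rangle\ge\kappa$. The centered function $\phi+\kappa=3z^2-S+\kappa$ is therefore at most $3z^2$, and its positive and negative parts each have mean at most $3\Lambda^2$. By (17), $V''$ exceeds the nonincreasing function $\min_{[0,x]}V''$ by at most $2\theta^2$. Using this, and expanding $(N_1-N_2)^2$, we get
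$$\operatorname{Cov}(\phi,-V'')\ge-6\theta^2\Lambda^2,\qquad \operatorname{Cov}(\phi,N^2)\ge-6\theta\langle z^2N_1\rangle-3\theta^2\Lambda^2.$$

Finally, $0\le z'\le Y+S=\frac32S-T$. By (19) and (20), $\langle z'^2\rangle^{1/2}=O(\Lambda^2+\nu)$. Integration by parts then gives
$$\langle z^2N_1\rangle\le\langle z^2(3z+N)\rangle+\theta\Lambda^2=2\langle zz'\rangle+\theta\Lambda^2=O(\Lambda^3+\Lambda\nu).$$
Inserting these bounds in (23) and using (18)–(21) yields $\nu^2\le o(\Lambda^2)\nu+o(\Lambda^4)$. Thus $\nu=o(\Lambda^2)$.

**5. Fifth step – Reaching the contradiction**

By (22), $\langle Y\rangle=\Lambda^2+\langle zN\rangle-\kappa\ge(1-o(1))\Lambda^2$. Let $x_1<x_2$ be the $0.9$ and $0.95$ quantiles of $w$. By monotonicity and Chebyshev's inequality, $S$ and $T$ are within $O(\nu)$ of their means on $[x_1,x_2]$. In particular, $Y\ge\Lambda^2/2$ there. Moreover,
$$\Lambda^2\le z(x_1)^2+\langle S1_{x>x_1}\rangle\le z(x_1)^2+(0.3+o(1))\Lambda^2,$$
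so $z(x_1)\ge\Lambda/2$.

Hence $S'=2zY\ge\Lambda^3/2$ on $[x_1,x_2]$, while $S(x_2)-S(x_1)=o(\Lambda^2)$. This forces $x_2-x_1=o(1/\Lambda)$. Since $N\ge-\theta$, the density $w$ is nonincreasing wherever $z\ge\theta$. Therefore
$$\langle z'\rangle\ge w(x_1)\,(z(x_1)-\theta)\ge\frac{0.05}{x_2-x_1}\cdot\frac\Lambda4.$$
For large $K$ this contradicts (20). There is thus no gap, and differentiating $\Delta=0$ gives the following.

**Theorem 2.** *For every $\beta\ge\sigma^{-2}$, the support of $\mu$ is $[t_0,t_1]$. If $t_0<t_1$, then throughout this interval*
$$\dot q=\alpha/k^2,\qquad \alpha/k=1+\chi.\tag{24}$$

## 4 ML – a lower bound on the optimal radius

Changing the signs of columns of $A$, we may assume $\mathbf x_{sol}=\mathbf 1$. Let $\Sigma_u$ be the set of binary vectors with coordinate mean $u$, so that $u=1-2p_{err}$. On $\Sigma_u$, the entries $r_a(\mathbf x)$ of $\mathbf y-A\mathbf x$ are independent copies of a Gaussian field $r$ with covariance $Q_u-d(\mathbf x^1,\mathbf x^2)$. Here
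$$Q_u=\sigma^2+2(1-u),\qquad d(\mathbf x^1,\mathbf x^2)=1-\mathbf x^1\!\cdot\mathbf x^2/n\in[0,2(1-u)].$$
In the first three steps we assume $1-u\le\sigma^2/8$.

**1. First step – Adding one row**

For a bounded random variable $d\ge0$, put
$$\lambda_d(b)=\beta\,\mathbb E\min(b,d),\qquad \Psi(d,Q)=-\frac12\int_0^Q\frac{db}{1+\lambda_d(b)}.$$
The functional $\Psi$ is continuous and concave in the law of $d$.

Let $\mathcal H=\sum_{j\ge1}2^{-j}a_j\mathcal H_j$, where the $a_j$ are i.i.d. uniform on $[1,2]$ and the $\mathcal H_j$ are independent Gaussian fields with covariance $(1-d)^j$. Given a deterministic probability measure on $\Sigma_u$, let $\langle\cdot\rangle$ denote its tilt by $e^{n^{1/4}\mathcal H}$. We claim that, uniformly in $u$ and in the measure,
$$\beta^{-1}\mathbb E\log\langle e^{-\beta r^2/2}\rangle\le\Psi(d,Q_u)+o_n(1),\tag{25}$$
where $d$ has the law of $d(\mathbf x^1,\mathbf x^2)$ under $\mathbb E\langle\cdot\rangle$.

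We use two results from [17].

- If the perturbation strength tends to infinity and the fluctuations of the log partition function are of smaller order than its square, the Ghirlanda–Guerra identities hold asymptotically, on average over $(a_j)$ [17, Theorem 3.2]. Here the strength is $n^{1/4}$, and the fluctuations are $O(n^{1/4})$ by the Gaussian Poincaré inequality.
- An overlap array satisfying these identities is determined by the law of one overlap. It is the weak limit of the arrays of Ruelle probability cascades whose overlap laws approximate that law [17, §2.4].

Take any sequence of measures. Along a subsequence, $u$ converges and the identities hold asymptotically for almost every $(a_j)$. Fix such $(a_j)$. The moments of $\langle e^{-\beta r^2/2}\rangle\in(0,1]$ are expectations of bounded continuous functions of finitely many overlaps. Its logarithm is bounded in $L^2$ by Jensen's inequality. So, along any further subsequence on which the overlap array converges, the left side of (25) converges to a limit of its values on cascades.

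On a cascade this value is given by the Gaussian recursion [17, Theorem 2.9]. It equals $f(Q_u,0)$, where
$$\partial_bf=\tfrac12\big(f''+\beta\,\mathbb P(d>b)f'^2\big),\qquad f(0,x)=-x^2/2.$$
The solution is $f(b,x)=-x^2/(2+2\lambda_d(b))+\Psi(d,b)$. Thus (25) holds with asymptotic equality conditionally on $(a_j)$. Averaging over $(a_j)$ and using concavity proves the claim.

**2. Second step – Interpolating the rows**

Temporarily replace $\mu$ by a finitely supported approximation with largest atom $t_1$. Take a cascade $(\pi_\omega)$ whose overlap $p(\omega^1,\omega^2)$ has this law, and independent Gaussian fields $g_i(\omega)$ with covariance $p$. With $m_\tau$ Poisson of mean $\alpha n\tau$, define
$$F(\tau)=\frac1{\beta n}\mathbb E\log\sum_{\mathbf x\in\Sigma_u,\ \omega}\pi_\omega\exp\Big(-\frac\beta2\sum_{a\le m_\tau}r_a(\mathbf x)^2+\beta\sqrt{1-\tau}\sum_ig_i(\omega)x_i+n^{1/4}\mathcal H(\mathbf x)\Big).$$
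With $\langle\cdot\rangle$ now the corresponding Gibbs average, Poisson and Gaussian differentiation give
$$\frac{dF}{d\tau}=\frac\alpha\beta\,\mathbb E\log\langle e^{-\beta r^2/2}\rangle-\frac\beta2\,\mathbb E\langle t_1-p(1-d)\rangle.$$
Apply (25) conditionally on everything except $\mathcal H$ and $r$, and use concavity again. The law of $p$ under $\mathbb E\langle\cdot\rangle$ is unchanged by the tilt [17, Theorem 4.4].

For any $\tilde h$, insert the factor $e^{\beta\tilde h\sum_i(x_i-u)}=1$ at $\tau=0$ and then sum over the whole cube. This gives $F(0)\le\Phi(0,\tilde h)-\tilde hu+o_n(1)$.

The perturbation changes $F$ by $O(n^{-1/2})$. So does Poissonization, since one row changes $F$ by at most $Q_u/(2n)$. Integrating in $\tau$ and removing the approximation of $\mu$, we obtain, uniformly in $u$ and bounded $\tilde h$,
$$-\tfrac12\mathbb E\min_{\Sigma_u}\mathcal E\le\Phi(0,\tilde h)-\tilde hu+\sup_{(d,p)}\Big\{\alpha\Psi(d,Q_u)-\frac\beta2\mathbb E[t_1-p(1-d)]\Big\}+o_n(1).\tag{26}$$
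The supremum is over joint laws with $p\sim\mu$ and $0\le d\le\sigma^2/4$.

**3. Third step – Evaluating the bound**

Put $\delta=u-M_0$, $Q=Q_{M_0}$, $d_*(t)=Q-q(t)=\mathbb E(1-M_t^2)$ and $\lambda_*=\lambda_{d_*(p)}$. By (9) and (11), $|\delta|\le\sigma^2/8$ and $d_*\le\sigma^2/4$. By (7) and (14),
$$\lambda_*(d_*(t))=\beta d_*(t_1)+\int_t^{t_1}\gamma\dot q=\chi(t)\qquad(t_0\le t\le t_1),$$
and $\lambda_*(b)=\chi(0)$ for $b\ge d_*(t_0)$. A change of variables using (14) and (24) gives
$$\alpha\int_{d_*(t)}^Q\frac{db}{(1+\lambda_*)^2}=t,\qquad \alpha\int_{d_*(t)}^Q\frac{db}{1+\lambda_*}=\int_0^t(1+\chi).\tag{27}$$

We compare $d$ with $d_*(p)$ through the relations
$$\frac1{1+\lambda_*}-\frac1{1+\lambda_d}=\frac{\lambda_d-\lambda_*}{(1+\lambda_*)^2}-\frac{(\lambda_d-\lambda_*)^2}{(1+\lambda_*)^2(1+\lambda_d)},$$
$$\lambda_d(b)-\lambda_*(b)\le\beta\,\mathbb E\big[1_{d_*(p)<b}\,(d-d_*(p))\big].$$
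For $b\ge\sigma^2/4$, the left side of the first relation is a constant $\Theta$, and its last fraction is at least $\Theta^2$. Since $Q\ge\sigma^2$, (27) gives
$$\alpha\Psi(d,Q)\le\alpha\Psi(d_*(p),Q)+\frac\beta2\mathbb E[p(d-d_*(p))]-\frac{\alpha\sigma^2}4\Theta^2.$$
The middle term cancels against the last term inside the supremum in (26). Replacing $Q$ by $Q_u=Q-2\delta$ adds $h\delta-\alpha\Theta\delta$, and
$$-\alpha\Theta\delta-\alpha\sigma^2\Theta^2/4\le s\delta^2.$$

Choose $\tilde h=h+2s\delta$, which is at least $\alpha/4$. By (10),
$$\Phi(0,\tilde h)-\tilde hu\le\Phi(0,h)-hu-2s\delta^2+2\bar\chi s^2\delta^2.$$
Since $s\bar\chi=o(1)$, the right side of (26) is at most $f_*-s\delta^2/2+o_n(1)$, where
$$f_*=\Phi(0,h)-hM_0+\alpha\Psi(d_*(p),Q)-\frac\beta2\mathbb E[t_1-p(1-d_*(p))].$$

To evaluate $f_*$, let $I_1=\int_0^{t_1}\gamma\,\mathbb EM_t^2\,dt$ and $I_2=\int_0^{t_1}\chi\,dt$. Itô's formula gives
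$$\mathbb E\Phi(t_1,X_{t_1})=\Phi(0,h)+I_1/2,\qquad \mathbb EX_{t_1}M_{t_1}=hM_0+I_1+I_2.$$
Because $\Phi(t_1,x)\le x\tanh\beta x+\beta^{-1}\log2$, it follows that
$$\Phi(0,h)-hM_0\le I_1/2+I_2+\beta^{-1}\log2.$$
By (27), $\alpha\Psi(d_*(p),Q)\le-(t_1+I_2)/2$. By Fubini's theorem, (7) and (14),
$$\beta\,\mathbb E[t_1-p(1-d_*(p))]=t_1\chi(t_1)+\int_0^{t_1}\gamma\,\frac d{dt}\big(t\,\mathbb EM_t^2\big)dt=I_1+I_2.$$
Altogether $f_*\le-t_1/2+\beta^{-1}\log2$, and so
$$\mathbb E\min_{\Sigma_u}\mathcal E\ge t_1-2\beta^{-1}\log2+s\delta^2-o_n(1).\tag{28}$$

**4. Fourth step – Excluding distant vectors**

If $p_{err}(\mathbf x)=\xi$, a Gaussian integral gives
$$\mathbb E\exp\Big(-\frac n{4\sigma^2}\big(\mathcal E(\mathbf x)-\mathcal E(\mathbf x_{sol})\big)\Big)=(1+\xi/\sigma^2)^{-m/2}.$$
For $\sigma^2/16\le\xi\le1$, the quantity $\frac\alpha2\log(1+\xi/\sigma^2)$ strictly exceeds the binary entropy of $\xi$. Indeed, one of the following cases holds under (4).

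- If $\sigma\ge K$, the range of $\xi$ is empty.
- If $\alpha\ge K$, then $\frac\alpha2\log\frac{17}{16}>\log2$.
- If $\sigma\le1/K$, the lower bound $\frac{\underline\alpha}2\log\frac{17}{16}$ handles all $\xi$ below a fixed constant. For the remaining $\xi$, the quantity exceeds $\log2$.

A union bound gives $c_0=c_0(\alpha,\sigma)>0$ such that, w.h.p., all these vectors have $\mathcal E(\mathbf x)>\mathcal E(\mathbf x_{sol})+c_0$.

**Theorem 3.** *Let $p_\beta=(1-M_0)/2$. W.h.p., every binary $\mathbf x$ with $\mathcal E(\mathbf x)\le\mathcal E(\hat{\mathbf x})+c_0$ satisfies*
$$\mathcal E(\mathbf x)\ge t_1-2/\beta+4s\,(p_{err}(\mathbf x)-p_\beta)^2.$$

*Proof.* By the fourth step, only $1-u\le\sigma^2/8$ needs to be considered. The variable $\min_{\Sigma_u}\sqrt{\mathcal E}$ is a $\sqrt{(\sigma^2+4)/n}$-Lipschitz function of the underlying standard normals. Combine (28) with Gaussian concentration and a union bound over at most $n+1$ values of $u$. The inequality $2\log2<2$ absorbs the errors. ∎

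## 5 Loosening-up – performance analysis through the iterations

Let $\boldsymbol\zeta$ be an independent standard normal vector. Starting from $\mathbf x^0=\mathbf 0$, run
$$\mathbf r^j=\mathbf y-A\mathbf x^j+\frac1\alpha\sum_{l<j}b_{jl}\mathbf r^l,\qquad \mathbf g^j=\mathbf x^j+\frac1\alpha A^T\mathbf r^j,\qquad \mathbf x^{j+1}=f_{j+1}(\mathbf g^0,\dots,\mathbf g^j,\boldsymbol\zeta).\tag{29}$$
The maps $f_j$, specified below, are Lipschitz and act coordinatewise. They are also odd, so the analysis may again assume $\mathbf x_{sol}=\mathbf 1$.

The scalar version of (29) has $g^j=1+G_j$ and $x^{j+1}=f_{j+1}(g^0,\dots,g^j,\zeta)$. The centered Gaussian sequence $(G_j)$ is independent of $\zeta$, with
$$\alpha\,\mathbb EG_jG_l=\sigma^2+\mathbb E(1-x^j)(1-x^l).\tag{30}$$
We set $b_{jl}=\mathbb E\,\partial f_j/\partial g^l$ and $\tau_j^2=\mathbb EG_j^2$.

We use the state evolution theorem [18, 19], in its form with memory (see also [20]). For any fixed number of iterations it gives two limits in probability. First, coordinate averages of pseudo-Lipschitz functions of order two of $(\boldsymbol\zeta,\mathbf g^0,\dots,\mathbf g^j)$ converge to their scalar expectations. Second, $\mathbf r^j\cdot\mathbf r^l/n\to\alpha^2\mathbb EG_jG_l$. Therefore
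$$\mathcal E(\mathbf x^j)\longrightarrow\mathbb E(\alpha G_j-\Pi_j)^2,\qquad \Pi_j=\sum_{l<j}b_{jl}G_l.\tag{31}$$
By Gaussian integration by parts, $\Pi_j$ is the orthogonal projection of $x^j$ onto the span of $G_0,\dots,G_j$.

**1. First step – Acquiring the signal**

Initially take $x^{j+1}=\tanh(g^j/\tau_j^2)$. By (3) and (30),
$$\sigma^2/\alpha\le\tau_{j+1}^2\le(\sigma^2+\alpha_*\tau_j^2)/\alpha.$$
After finitely many iterations, $\tau_j^2$ lies in $I=[1/s,L/s]$, where $L=2\underline\alpha/(\underline\alpha-\alpha_*)$.

**2. Second step – Reaching the initial radius**

Now switch to $x^{j+1}=f(g^j)$, with $f(g)=B(t_0,hg)$. The variance map becomes
$$\tau^2\mapsto\big(\sigma^2+\mathbb E(1-f(1+\tau Z))^2\big)/\alpha.$$
For $\tau^2\in I$, splitting according to whether $\tau Z\ge-1/2$ and using (9) gives
$$\big\|(1-f(1+\tau Z))^2\big\|_{L^2}\le2\eta+4e^{-s/(16L)}=o(\sigma^2).$$
Thus the map preserves $I$. Its derivative in $\tau^2$ is $\mathbb E[(Z^2-1)(1-f)^2]/(2\alpha\tau^2)=o(1)$, so it is a contraction. By (14), its fixed point is $\tau_*^2=t_0/h^2$. Hence $\tau_j\to\tau_*$.

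We next show that consecutive iterates merge, by the argument of [21]. The correlations $\varrho_j$ of $G_{j-1}$ and $G_j$ lie in $[0,1]$. They satisfy $\varrho_{j+1}-R(\varrho_j)\to0$, where
$$R(\varrho)=\frac{\sigma^2+\mathbb E(1-f(1+\tau_*Z_1))(1-f(1+\tau_*Z_2))}{\alpha\tau_*^2}$$
and $Z_1,Z_2$ are standard normals with correlation $\varrho$.

Since $f$ is not affine, its Hermite expansion shows that $R$ is increasing and strictly convex. Moreover, $R(1)=1$ and $R'(1)=h^2\dot q(t_0)/\alpha\le1$ by (13). So $R(\varrho)>\varrho$ on $[0,1)$. As $\liminf\varrho_j\ge R(\liminf\varrho_j)$, we conclude that $\varrho_j\to1$.

End this phase at a large index $j_0$, with $x^{j_0}=f(g^{j_0-1})$.

**3. Third step – Loosening the radius**

This phase is omitted if $t_0=t_1$. Otherwise choose a large integer $\ell$, and put $\delta=(t_1-t_0)/\ell$ and $t^{(i)}=t_0+i\delta$. Let $[\cdot]$ denote clipping to $[-1,1]$. Starting from $\tilde X_0=hg^{j_0-1}$ and $w_0=\sqrt\delta\,\zeta$, set, for $0\le i<\ell$,
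$$\begin{aligned}
x^{j_0+i+1}&=x^{j_0+i}+C_i\,[w_i],\qquad C_i=C(t^{(i)},\tilde X_i),\\
\tilde X_{i+1}&=\tilde X_i+\big(k(t^{(i+1)})-k(t^{(i)})\big)B(t^{(i)},\tilde X_i)+w_i,\\
w_{i+1}&=k_{i+1}\,(g^{j_0+i+1}-g^{j_0+i}).
\end{aligned}\tag{32}$$
The constant $k_{i+1}>0$ is chosen so that $\mathbb Ew_{i+1}^2=\delta$. Both factors in $C_i[w_i]$ are bounded and Lipschitz, so (32) has the required form.

We claim that the $w_i$ are i.i.d. $N(0,\delta)$ and independent of $G_0,\dots,G_{j_0}$. Suppose this holds through $w_i$. Then $C_i[w_i]$ has conditional mean zero given all earlier iterates $x^l$, $l\le j_0+i$. By (30), $G_{j_0+i+1}-G_{j_0+i}$ is orthogonal to all earlier $G_l$. It is therefore independent of them and of $\zeta$, which completes the induction. Equation (30) also gives
$$k_{i+1}^2=\frac{\alpha\delta}{\mathbb EC_i^2\;\mathbb E[w_i]^2}.$$

Consequently $\tilde X$ is an Euler scheme for $X$, whose drift is bounded and Lipschitz in space. As $j_0,\ell\to\infty$, it converges to $X$ in $L^2$ under the natural coupling. By (7), $x^{j_0+\ell}\to M_{t_1}$ in $L^2$. By Theorem 2, uniformly in $i$,
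$$k_i-k(t^{(i)})\to0,\qquad \mathbb EC_i-\chi(t^{(i)})\to0.\tag{33}$$

**4. Fourth step – Computing the final radius**

Let $j=j_0+\ell$. The independence just proved gives
$$G_j=G_{j_0}+\sum_{i=1}^{\ell}\frac{w_i}{k_i},\qquad \Pi_j=h\,(\mathbb EC_0)\,G_{j_0-1}+\sum_{i=1}^{\ell-1}(\mathbb EC_i)\,\frac{\mathbb E\,w_i[w_i]}\delta\,w_i.$$
By (33) and $\varrho_{j_0}\to1$, as $j_0,\ell\to\infty$ the limit in (31) tends to
$$(\alpha-h\chi(0))^2\tau_*^2+\int_{t_0}^{t_1}(\alpha/k-\chi)^2dt=t_0+(t_1-t_0)=t_1.\tag{34}$$
Stopping (32) at an intermediate time $t$ gives squared radius $t$ in the same way.

The output is $\tilde{\mathbf x}=\operatorname{sign}(\mathbf x^j)$. We have $\|\tilde{\mathbf x}-\mathbf x^j\|_2^2/n\to\mathbb E(1-|x^j|)^2$. As $j_0,\ell\to\infty$, this tends to $\mathbb E(1-|M_{t_1}|)^2$, which is at most $1/\beta$ by (14). Since $\|A\|\to1+\sqrt\alpha$, we can fix $j_0$ and $\ell$, independently of $n$, so that w.h.p.
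$$\sqrt{\mathcal E(\tilde{\mathbf x})}\le\sqrt{t_1}+(2+\sqrt\alpha)\beta^{-1/2}.\tag{35}$$

### 5.1 Summary of the performance analysis

**Theorem 4.** *For every $\underline\alpha>\alpha_*$ there is $K$ with the following property. Let $(\alpha,\sigma)$ satisfy (4), and let $\varepsilon>0$. There is an iteration of the form (29), whose number of steps depends only on $(\alpha,\sigma,\varepsilon)$, such that for every $\mathbf x_{sol}$ its rounded output satisfies, w.h.p.,*
$$\mathcal E(\tilde{\mathbf x})\le(1+\varepsilon)\min_{\mathbf x\in\{-1,1\}^n}\mathcal E(\mathbf x),\qquad |p_{err}(\tilde{\mathbf x})-p_{err}(\hat{\mathbf x})|\le\varepsilon.$$
*Its cost is $O_{\alpha,\sigma,\varepsilon}(n^2)$ arithmetic operations. Moreover, $t_1$ and $p_\beta$ have limits as $\beta\to\infty$, and these are the limits in probability of $\mathcal E(\hat{\mathbf x})$ and $p_{err}(\hat{\mathbf x})$.*

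*Proof.* Implied constants here depend only on $\alpha$ and $\sigma$. We have $0<t_-\le t_1\le t_+$ for every $\beta$. Theorem 3 and (35) give, w.h.p.,
$$t_1-2/\beta\le\mathcal E(\hat{\mathbf x})\le\mathcal E(\tilde{\mathbf x})\le t_1+O(\beta^{-1/2}).$$
For large $\beta$ this proves the first inequality. It also shows that Theorem 3 applies to both $\hat{\mathbf x}$ and $\tilde{\mathbf x}$. Both error rates are then within $O(\beta^{-1/4})$ of $p_\beta$, which proves the second inequality. Since $\hat{\mathbf x}$ does not depend on $\beta$, the same bounds show that $t_1$ and $p_\beta$ are Cauchy as $\beta\to\infty$ and identify their limits.

The iteration uses finitely many constants and bounded functions of one variable, none of which depends on $n$ or on the data. They can be approximated uniformly by rational constants and piecewise linear functions. The number of steps is fixed, the exact maps are Lipschitz, and $\|A\|$ is bounded w.h.p. Sufficiently accurate approximations therefore preserve (35), and each step costs $O(n^2)$ operations. ∎

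## 6 Discussion

**I) The optimal value versus the optimal vector**

Theorem 4 concerns the ML value and the ML error rate. It does not say that $\tilde{\mathbf x}=\hat{\mathbf x}$.

The schedule explains the distinction. By (13), $\mathbb EC(t_0,X_{t_0})^2\le4/\alpha$. The density of $X_{t_0}$ is bounded below on $[-1,1]$ uniformly in $\beta$, so Cauchy–Schwarz gives $B(t_0,x)^2=O(|x|)$ there. Hence $\mathbb E(1-M_{t_0}^2)$ stays bounded away from zero, whereas $\mathbb E(1-M_{t_1}^2)\le1/\beta$.

The loosening phase therefore has positive length for large $\beta$, however high the fixed SNR is. In spin glass terms, the schedule has full replica symmetry breaking. During that phase the iterate travels a distance of order $\sqrt n$, in a direction selected by the random seed $\boldsymbol\zeta$.

**II) What is settled about the challenge of [1]**

Under (4), ML performance is reached to any precision in a dimension-free number of steps, each simpler than a quadratic program. The theorem is about (29), and makes no claim about the original fixed-radius CLuP recursion. We have not bounded the number of steps in terms of $\varepsilon$. We have also not computed $K$, so the particular numerical settings of [1] are not certified to satisfy (4).

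## 7 Conclusion

Outside a bounded set of parameters with $\alpha\ge\underline\alpha$, the random MIMO ML problem admits a quadratic-time approximation scheme at fixed SNR. The mechanism is a continuous form of the loosening-up proposed in [1, 2]. The squared radius is the time variable of a Parisi equation, the schedule for that variable has no gaps, and its endpoint converges to the ML optimum.
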